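# From Local to Global: When SLOPE Ranks Study Designs Across Sensitivity Models

Claude

*Autonomous unpublished manuscript*

## Abstract

SLOPE measures the robustness of a generalization study by a derivative, taken in one sensitivity model at the point where conditional exchangeability holds. Real violations are not infinitesimal, and different models can favor different designs. We show that one family of such derivatives nevertheless controls a global comparison across models. Consider two designs with the same baseline outcome distribution, as any two designs with continuous outcomes have on the percentile scale. Let $\delta$ be the largest amount by which the SLOPE of an event probability in the first design exceeds that in the second, under Tan's marginal sensitivity model and allowing randomized events. We prove that every violation in the first design is matched by a violation in the second whose density ratio has the same distribution. The two target outcome laws differ by at most an explicit modulus of $\delta$, which is sharp up to a factor of four. Hence $\delta=0$ if and only if the first design has nested sharp bounds for every estimand, under every model that constrains only the distribution of the density ratio. For monotone estimands, such as means and quantiles, events with random thresholds suffice. For models that constrain each covariate stratum separately, $\delta=0$ still orders divergence bounds on bounded means up to an absolute constant, but an exact ordering over all mixture-closed models of this type requires Blackwell sufficiency.

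## 1 Introduction

### 1.1 Background and Overview

A generalization study combines the conditional law $P_{O\mid X}$ of an outcome in a source population with the covariate law $Q_X$ of a target population. The result, $P_{O\mid X}\times Q_X$, is the target distribution if conditional exchangeability holds. Since that assumption is untestable, Miao, Zhao and Kang (2025) proposed choosing designs by their SLOPE, the derivative of the estimand with respect to a sensitivity parameter $\gamma$ at $\gamma=0$.

Two obstacles separate such a derivative from a design recommendation. First, a ranking at $\gamma=0$ may reverse at realistic values of $\gamma$. Second, the ranking may depend on the sensitivity model, as both Miao et al. (2025) and Huang, Soriano and Pimentel (2023) observe. An investigator planning a study knows neither the size of the violation nor its form.

This paper shows that both obstacles can be removed by comparing SLOPEs over a class of events instead of for a single estimand. Let $S(D,A)$ be the SLOPE of the probability of an event $A$ in a design $D$, under the marginal sensitivity model of Tan (2006). For designs $D$ and $D'$ with a common baseline outcome distribution, define the *SLOPE gap*
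$$\delta(D,D')=\sup_A\{S(D,A)-S(D',A)\}.$$
Describe a violation by its density ratio $W$. Our main result, Theorem 1, states that every violation $W$ of $D$ has a counterpart $W'$ in $D'$ with the same distribution as $W$, such that the two target outcome laws are within
$$\omega_W(\delta)=\inf_{M>0}\big\{M\delta+\mathrm E(|W-1|-M)_+\big\}$$
in total variation. No smallness or boundedness of $W$ is needed.

Thus the local comparison in one model is complete. The gap is zero exactly when $D$ is at least as robust as $D'$ for all estimands, at all strengths, in all models defined by the distribution of $W$. When the gap is positive, it bounds the regret of choosing $D$, and for symmetric bounds on $W-1$ it determines that regret exactly. A smaller gap, based on threshold events, does the same for monotone estimands and has a closed form for Gaussian designs.

We also determine how far the principle extends to models that constrain $W$ within each covariate stratum.

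- For conditional $f$-divergence models, a zero gap orders the worst-case biases of bounded means up to a constant that depends on neither $f$ nor the radius (Theorem 2).
- Exact dominance in all stratified models that are closed under mixtures is equivalent to Blackwell sufficiency, which is strictly stronger than a zero gap (Theorem 3).
- Under Rosenbaum's model, a design dominates another for all estimands only if the two are equivalent (Theorem 4).

All results concern sharp population bounds and ignore sampling error. They do not assert that the SLOPE of one estimand determines the global sensitivity of that estimand, which is false (Section 3.1).

### 1.2 Prior Works

Design sensitivity (Rosenbaum, 2004; Huang et al., 2023) and SLOPE rank designs within a chosen sensitivity model. The SLOPE that we use is the set-identified version in Section 6.2 of Miao et al. (2025), which builds on the sharp bounds of Dorn and Guo (2023). It is well known that adding covariates can narrow bounds; see, for example, Levis et al. (2023). Our designs need not be nested.

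The results are modeled on the comparison of experiments (Blackwell, 1953; Le Cam, 1964; Torgersen, 1991). The SLOPE gap turns out to be a Bayesian deficiency for two-action problems. The order $\delta=0$ is known as the zonotope or linear Blackwell order (Bertschinger and Rauh, 2014; Chen, 2025; Xia, 2025), and it is known to be weaker than Blackwell's order. Chen (2025) shows that it also ranks experiments in decision problems with quasi-concave payoffs. Step 2 of our main proof is a quantitative version of this fact for convex losses. The monotone version of the order is in the tradition of Lehmann (1988) and Athey and Levin (2018), and is related to the conditional convex order of Ansari and Fuchs (2025).

The closest relatives of Theorem 1 that we know concern signals that must be independent of a given variable (He, Sandomirskiy and Tamuz, 2021; Strack and Yang, 2024). For a binary state, He et al. characterize the most informative such signal. Our proof also uses the familiar duality between worst-case expectations and convex losses (Ben-Tal and Teboulle, 2007). We claim no novelty for these orders or tools. To our knowledge, the transfer of violations between designs, its sharp modulus, and the results of Section 6 are new.

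### 1.3 Organization of Paper and Notation

Section 2 gives the setup and Section 3 the main theorem. Section 4 treats the original outcome scale and exponential tilting. Section 5 applies the theory to the coarsening of covariates. Section 6 treats stratified models, and Section 7 concludes. Proofs are in the Appendix.

We write $y_+=\max(y,0)$ and $y_-=(-y)_+$. The left-continuous inverse of a c.d.f. $F$ is $F^{-1}$. For integrable random variables, $U\le_{cx}V$ means that $\mathrm E\phi(U)\le \mathrm E\phi(V)$ for all convex $\phi:\mathbb R\to\mathbb R$. All functions are measurable, and probability spaces are enlarged whenever extra randomization is needed.

## 2 Setup

### 2.1 Designs and Key Assumption

A *design* $D$ is a baseline law $P_{O\mid X}\times Q_X$ of a real outcome $O$ and a covariate vector $X$. A second design $D'$ has covariates $X'$, and may have a different source and target. Expectations are taken under the baseline laws. The covariate in an expression indicates which design is meant.

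**Assumption 1 (Common Outcome Scale).** The outcome $O$ has the same marginal law under $D$ and $D'$.

This holds when two covariate sets are compared in one study and conditional exchangeability holds at baseline for each. It also holds for any two designs with continuous outcome distributions after each outcome is replaced by its baseline percentile. Section 4.1 returns from percentiles to the original scale.

We attach to each unit a variable $\xi\sim\mathrm{Unif}(0,1)$, independent of $(O,X)$ at baseline, and write $Z=(O,\xi)$. This allows randomized events. For a c.d.f. $G$, the event $\{\xi\le G(O)\}$ says that the outcome reaches a personal threshold drawn from $G$.

### 2.2 Violations and Sensitivity Models

A *violation* of $D$ is a random variable $W\ge0$, defined jointly with $(Z,X)$, such that $\mathrm E(W\mid X)=1$. It is the density ratio of the true target law to the baseline, and it may depend on unmeasured variables. The constraint keeps the observed law $Q_X$ fixed. The resulting target law of $Z$ is
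$$Q^W(A)=\mathrm E[W\,1\{Z\in A\}].$$

**Definition 1 (Pooled Sensitivity Model).** A pooled model is a nonempty set $\mathcal M$ of laws on $[0,\infty)$ with mean one. It admits a violation $W$ if the law of $W$ belongs to $\mathcal M$.

Examples include the marginal sensitivity model $\mathrm{MSM}(\gamma)$, defined by $e^{-\gamma}\le W\le e^{\gamma}$, and all divergence constraints $\mathrm Ef(W)\le\rho$. So are bounds on $\mathrm{pr}(W\neq1)$, and intersections or unions of these. No convexity is required.

For an estimand $\psi$, let $\psi_-(D,\mathcal M)$ and $\psi_+(D,\mathcal M)$ be the infimum and supremum of $\psi(Q^W)$ over admitted violations. For a bounded function $g$, the worst-case bias of its mean is
$$B(D,\mathcal M,g)=\sup_W \mathrm E[(W-1)g(Z)].$$

We work with two classes of functions. The class $\mathcal G_{\rm all}$ contains all functions of $(o,\xi)$ with values in $[0,1]$, and $\mathcal G_\uparrow$ contains those that are nondecreasing in $o$. Throughout, $\mathcal G$ denotes either class.

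Call $\psi$ a *$\mathcal G$-estimand* if $\psi(Q)\le\psi(Q')$ whenever $\int g\,dQ\le\int g\,dQ'$ for all $g\in\mathcal G$. Every functional of the law of $Z$ is a $\mathcal G_{\rm all}$-estimand. Means, quantiles, trimmed means and tail probabilities of $O$ are $\mathcal G_\uparrow$-estimands.

## 3 The SLOPE Gap

### 3.1 Definition and Basic Properties

Fix an event $A$ and let $p=\mathrm{pr}(Z\in A\mid X)$. Under the model $1-b\le W\le1+a$, with $a>0$ and $0<b\le1$, the worst-case bias of the probability of $A$ is
$$\mathrm E\min\{ap,\;b(1-p)\}.\tag{1}$$
Indeed, within a stratum the mass added to $A$ equals the mass removed from its complement. The first is at most $ap$ and the second is at most $b(1-p)$. The smaller limit is attained by a $W$ that is constant on $A$ and on its complement within the stratum.

Setting $a=e^\gamma-1$ and $b=1-e^{-\gamma}$ and differentiating at $\gamma=0$ gives the upper SLOPE,
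$$S(D,A)=\mathrm E\min(p,1-p).$$
One such number says little. If $p\le1/2$ almost surely, then $S(D,A)=\mathrm{pr}(Z\in A)$ regardless of the covariates, although (1) depends on them for large $\gamma$.

**Definition 2 (SLOPE Gap).** The SLOPE gap of $D$ relative to $D'$ is
$$\delta_{\mathcal G}(D,D')=\sup_{A:\,1_A\in\mathcal G}\{S(D,A)-S(D',A)\}.$$

We write $\delta_{\rm all}$ and $\delta_\uparrow$ for the two cases. They satisfy $0\le\delta_\uparrow\le\delta_{\rm all}\le1/2$ and the triangle inequality. They have no units, since strictly increasing transformations of the outcome leave them unchanged.

**Lemma 1 (Alternative Forms of the Gap).** Suppose Assumption 1 holds.

(i) With the supremum taken over $v=2g-1$ for $g\in\mathcal G$,
$$\delta_{\mathcal G}(D,D')=\sup_v\big\{\mathrm E(\mathrm E[v\mid X'])_+-\mathrm E(\mathrm E[v\mid X])_+\big\}.\tag{2}$$
For $\delta_\uparrow$, it suffices in Definition 2 to use the events $\{\xi\le G(O)\}$ with $G$ nondecreasing.

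(ii) If the conditional c.d.f.s of $O$ are continuous in both designs, then for $\delta_{\rm all}$ it suffices to use events that depend on $O$ alone.

### 3.2 Main Result

**Theorem 1 (Transfer of Violations).** Suppose Assumption 1 holds, and let $\delta=\delta_{\mathcal G}(D,D')$. For every violation $W$ of $D$, there is a violation $W'$ of $D'$ with the same law as $W$ such that
$$\sup_{g\in\mathcal G}\Big\{\int g\,dQ^W-\int g\,dQ^{W'}\Big\}\le\omega_W(\delta):=\inf_{M>0}\big\{M\delta+\mathrm E(|W-1|-M)_+\big\}.$$

For $\mathcal G_{\rm all}$, the left side is the total variation distance. For $\mathcal G_\uparrow$, the theorem implies that the c.d.f. of $O$ under $Q^{W'}$ exceeds that under $Q^W$ by at most $\omega_W(\delta)$. Since $S(D,A)=S(D,A^c)$, replacing $O$ by $-O$ gives the opposite bound for another choice of $W'$.

The modulus $\omega_W(\delta)$ is the largest value of $\mathrm E[|W-1|1_E]$ over events $E$ of probability $\delta$ (Rockafellar and Uryasev, 2002). In words, choosing $D$ over $D'$ costs no more than the part of the violation carried by its most affected $\delta$-fraction of units. Note that $\omega_W(0)=0$.

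**Corollary 1 (Completeness of SLOPE).** Under Assumption 1, the following are equivalent.

(a) $S(D,A)\le S(D',A)$ whenever $1_A\in\mathcal G$.

(b) For some $\gamma>0$, $B(D,\mathrm{MSM}(\gamma),1_A)\le B(D',\mathrm{MSM}(\gamma),1_A)$ whenever $1_A\in\mathcal G$.

(c) For every pooled model $\mathcal M$ and every $\mathcal G$-estimand $\psi$,
$$\psi_-(D',\mathcal M)\le\psi_-(D,\mathcal M)\le\psi_+(D,\mathcal M)\le\psi_+(D',\mathcal M).$$

Part (a) concerns probabilities, one model and infinitesimal violations. Part (c) covers violations of any size and estimands that need not be continuous.

Most pairs of designs are not ordered, so we also quantify the cost of a choice. Define the regret of $D$ relative to $D'$ as
$$\mathrm{Reg}_{\mathcal G}(\mathcal M)=\sup_{g\in\mathcal G}\{B(D,\mathcal M,g)-B(D',\mathcal M,g)\},$$
and let $\omega_{\mathcal M}$ be the supremum of $\omega_W$ over laws in $\mathcal M$.

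**Corollary 2 (Regret).** Under Assumption 1, $\mathrm{Reg}_{\mathcal G}(\mathcal M)\le\omega_{\mathcal M}(\delta)$ for every pooled model, where $\delta=\delta_{\mathcal G}(D,D')$. For four common models:

| Model | Regret |
|---|---|
| $\lvert W-1\rvert\le c$, with $0<c\le 1$ | exactly $c\delta$ |
| $\mathrm{MSM}(\gamma)$ | between $(1-e^{-\gamma})\delta$ and $(e^\gamma-1)\delta$ |
| $\mathrm{Var}(W)\le\rho$ | at most $\sqrt{\rho\delta}$ |
| $\mathrm E(W\log W)\le\rho$ | at most $\sqrt\delta+2\rho/\log(1/\delta)$ |

**Proposition 1 (Sharpness).** For every pooled model $\mathcal M$ and every $\delta\in(0,1/2]$, there are designs satisfying Assumption 1 with $\delta_\uparrow=\delta_{\rm all}=\delta$ and $\mathrm{Reg}_{\mathcal G_\uparrow}(\mathcal M)\ge\omega_{\mathcal M}(\delta)/4$. For $\mathrm{MSM}(\gamma)$ and $\delta\le1/(1+e^\gamma)$, the upper bound $(e^\gamma-1)\delta$ is attained.

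### 3.3 Example: Single-Index and Gaussian Designs

Call a design *single-index* if the conditional law of $O$ depends on the covariates only through a uniformly distributed score, and is stochastically increasing in that score. Call it *Gaussian* if $O\mid X\sim N(\mu(X),\sigma^2)$ and $\mu(X)$ is normal under $Q_X$. In that case, let $R$ be the correlation between $O$ and $\mu(X)$.

**Proposition 2 (Computing the Monotone Gap).**

(i) Suppose Assumption 1 holds and $D'$ is single-index with score $T'$. For any uniformly distributed function $T$ of $X$,
$$\delta_\uparrow(D,D')\le2\sup_{o,s}\{\mathrm{pr}(O>o,T'>s)-\mathrm{pr}(O>o,T>s)\}.$$

(ii) For Gaussian designs with $R,R'\in(0,1)$, compared on the percentile scale,
$$\delta_\uparrow(D,D')=(\arcsin R'-\arcsin R)_+/\pi .$$

For instance, $R^2=0.5$ and $R'^2=0.6$ give $\delta_\uparrow\approx0.032$. Under the marginal sensitivity model with $e^\gamma=2$, using the weaker design worsens the upper bound on any percentile-scale tail probability by at most about $0.032$. Under $\mathrm{Var}(W)\le0.1$, the loss is at most $0.057$.

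## 4 Further Insights and Results

### 4.1 Comparing Sources on the Original Scale

Different sources usually give different baseline outcome laws. The comparison then has two parts: the information in the covariates, measured by the gap, and the marginal spread of the outcome.

**Corollary 3 (Original Scale).** Let the outcomes in $D$ and $D'$ have continuous c.d.f.s $F$ and $F'$. Suppose that $\delta_\uparrow(D,D')=0$ on the percentile scale and that $(F')^{-1}-F^{-1}$ is nondecreasing. Let $\psi(Q)=\int F_Q^{-1}(p)\,\lambda(dp)$, where $F_Q$ is the outcome c.d.f. under $Q$ and $\lambda$ is a probability measure on $(0,1)$. Suppose $\psi$ is finite at both baselines. Then, in every pooled model, the largest upward and downward biases of $\psi$ are no greater in $D$ than in $D'$.

This covers the mean, the median and trimmed means.

### 4.2 Relationship With the Exponential Tilting SLOPE

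The main proposal of Miao et al. (2025) uses exponential tilting. With $g(Z)$ as the outcome, the SLOPE of the mean is then $V(D,g)=\mathrm E\,\mathrm{Var}(g\mid X)$. One might expect $V$ to serve as well as $S$ in Corollary 1. It does not.

**Proposition 3 (Conditional Variance Is Not Complete).** Fix $\gamma>0$. If $V(D,1_A)\le V(D',1_A)$, then
$$B(D,\mathrm{MSM}(\gamma),1_A)\le(1+e^\gamma)\,B(D',\mathrm{MSM}(\gamma),1_A).$$
The factor $1+e^\gamma$ cannot be reduced, even if Assumption 1 holds and $V(D,g)=V(D',g)$ for every bounded $g$.

The limiting factor of two as $\gamma\to0$ is the one in the nearest neighbor bound of Cover and Hart (1967).

## 5 Application: How Finely Should Covariates Be Recorded?

Covariates are often reduced to a few categories so that they can be harmonized across sites. For a function $C$ of $X$, let $D_C$ be the law of $(O,C)$ under $D$. The gap $\delta_\uparrow(D_C,D)$ measures the robustness lost by coarsening. It does not include baseline bias from covariate shift within the cells of $C$, which can be assessed from observed data.

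**Proposition 4 (The Cost of Coarsening).** Consider designs whose outcome has a continuous marginal c.d.f.

(i) For every design and every $n\ge1$, some $C$ with at most $4^n$ values has $\delta_\uparrow(D_C,D)\le2/n$.

(ii) For every $K\ge2$, there is a design in which every $C$ with at most $K$ values has $\delta_\uparrow(D_C,D)\ge1/(8\lceil8\log K\rceil)$.

(iii) In a single-index design, $K$ equally likely intervals of the score give $\delta_\uparrow(D_C,D)\le1/(2K)$.

The best worst-case gap with $K$ strata is therefore of order $1/\log K$, whatever the dimension of $X$. For single-index designs it is at most of order $1/K$. In each case a single stratification works, through Corollary 2, for all pooled models and all $g\in\mathcal G_\uparrow$ at once.

## 6 Extending the Results to Other Types of Sensitivity Analysis

### 6.1 Conditional Divergence Models

Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $f(1)=0$, and let $\rho>0$. The $f$-sensitivity model of Jin, Ren and Zhou (2022) requires $\mathrm E[f(W)\mid X]\le\rho$ almost surely. Write $B_{f,\rho}(D,g)$ for the worst-case bias of the mean of $g$ in this model.

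Theorem 1 does not apply here, because $W'$ may concentrate its divergence in a few strata. The ranking nevertheless survives up to an absolute constant.

**Theorem 2 (Conditional Divergence Models).** Suppose Assumption 1 holds and $\delta_{\rm all}(D,D')=0$. For every such $f$ and $\rho$ and every bounded $g$,
$$B_{f,\rho}(D,g)\le144\,B_{f,\rho}(D',g).$$

We have not optimized the constant. Its significance is that it does not grow with the size of the violation, unlike the factor in Proposition 3.

### 6.2 General Stratified Models

A *stratified model* is a nonempty set $\mathcal M$ of mean-one laws on $[0,\infty)$ that is closed under mixtures. It admits $W$ if the conditional law of $W$ given $X$ lies in $\mathcal M$ almost surely. Closure under mixtures means that merging strata never excludes a violation.

Call $D'$ a *garbling* of $D$ if the law of $(O,X')$ can be obtained by drawing $X'$ from a Markov kernel that depends on $X$ alone.

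**Theorem 3 (All Stratified Models).** Suppose Assumption 1 holds. The set of admitted target laws $Q^W$ for $D$ is contained in that for $D'$ in every stratified model if and only if $D'$ is a garbling of $D$. This condition is strictly stronger than $\delta_{\rm all}(D,D')=0$.

### 6.3 Rosenbaum's Model

In density ratio form, the model of Rosenbaum (1987) requires $c(X)\le W\le e^\gamma c(X)$ for some function $c$; see Yadlowsky et al. (2022). It is not closed under mixtures.

**Theorem 4 (Rosenbaum's Model).** Suppose Assumption 1 holds.

(i) If $\delta_{\mathcal G}(D,D')=0$, then for every $\mathcal G$-estimand, the sharp Rosenbaum bounds in $D$ at $\gamma$ lie within those in $D'$ at $2\gamma$.

(ii) Suppose that, under Rosenbaum's model, the upper SLOPE of the mean of $g(Z)$ is no larger in $D$ than in $D'$ for every bounded $g$. Then the random measures $P_{O\mid X}$ and $P_{O\mid X'}$ have the same law.

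Part (ii) implies that, under Rosenbaum's model, adding any covariate that changes the conditional law of the outcome increases the SLOPE of some estimand.

## 7 Discussion

For pooled models and designs on a common outcome scale, the comparison across all estimands and all sizes of violation is controlled by one local quantity. The results suggest three pieces of advice.

1. Compare SLOPEs under the marginal sensitivity model over a class of events. Threshold events suffice for monotone estimands. Conditional variances alone can miss differences in bias by a factor approaching $1+e^\gamma$.
2. Among finitely many candidates, choose the design $D$ that minimizes $\max_{D'}\delta_{\mathcal G}(D,D')$. By Corollary 2, it has minimax regret under $|W-1|\le c$ for every $c\le1$. Its maximum regret under $\mathrm{MSM}(\gamma)$ is within a factor $e^\gamma$ of the minimax value.
3. Check whether the intended model constrains the violation overall or within strata. Exact dominance means different things in the two cases.

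Several cases remain open. We do not know the best constant in Theorem 2, and we have not extended that theorem to positive gaps. Models that weight their constraint by a function of $X$ are not covered. Theorem 1 applies to each exponential tilt, but its counterpart in $D'$ need not be a tilt, so we do not rank tilting curves at a fixed $\gamma$. Finally, a practical choice of design must also account for sampling variance and overlap.

# Appendix

Section A collects preliminary results. Section B proves Theorem 1. Section C proves the other results of Sections 3–5, and Section D proves those of Section 6.

## A Preliminaries

### A.1 Classical Results

**(F1) Minimax** (Fan, 1953). Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal H$ be convex. If $L:\mathcal K\times\mathcal H\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_{\mathcal K}\inf_{\mathcal H}L=\inf_{\mathcal H}\max_{\mathcal K}L$.

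**(F2) Compactness.** For integrable $V$, the set $\{u\in L^1:u\le_{cx}V\}$ is convex, closed and uniformly integrable. It is therefore weakly compact, by the Dunford–Pettis theorem.

**(F3) Martingale coupling** (Strassen, 1965). If $u\le_{cx}U$, there is a Markov kernel $K$ such that $K(y,\cdot)$ has mean $y$ and a draw from $K(u,\cdot)$ has the law of $U$.

**(F4) Garbling** (Blackwell, 1953; Strassen, 1965, for general spaces). Suppose Assumption 1 holds and
$$\mathrm E\min_l\mathrm E[v_l(O)\mid X]\le \mathrm E\min_l\mathrm E[v_l(O)\mid X']$$
for every finite family of functions $v_l:\mathbb R\to[0,1]$. Then $D'$ is a garbling of $D$.

### A.2 Two Lemmas

**Lemma A.1 (Rebalancing).**

(i) For integrable $V$, there is a function $V^\flat$ of $(V,X)$ that lies between $0$ and $V$, has $\mathrm E(V^\flat\mid X)=0$, and satisfies $\mathrm E[(V-V^\flat)g]\le\mathrm E(\mathrm E[V\mid X])_+$ for all $0\le g\le1$.

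(ii) If $V_1$ lies between $0$ and $V_2$, and both have mean zero, then $V_1\le_{cx}V_2$.

*Proof.* (i) Let $\alpha=\mathrm E(V_+\mid X)$, $\beta=\mathrm E(V_-\mid X)$ and $m=\min(\alpha,\beta)$. Put $V^\flat=(m/\alpha)V_+-(m/\beta)V_-$, with $0/0=0$. The first two properties are immediate. Also $(V-V^\flat)g\le(1-m/\alpha)V_+$, and the right side has mean $\mathrm E(\alpha-\beta)_+$.

(ii) Subtract from a convex $\phi$ a supporting line at $0$. This changes $\mathrm E\phi(V_1)$ and $\mathrm E\phi(V_2)$ equally. The new function is convex and minimized at $0$, so its value at $V_1$ is at most its value at $V_2$. ∎

The next lemma is an approximate form of purification (Dvoretzky, Wald and Wolfowitz, 1951).

**Lemma A.2 (Removing Randomization).** Suppose the conditional c.d.f.s of $O$ are continuous in both designs. For every event $A$, there are sets $A_n\subset\mathbb R$ such that $\mathrm{pr}(O\in A_n\mid X)\to\mathrm{pr}(Z\in A\mid X)$ in $L^2$, and likewise for $X'$.

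*Proof.* Partition $\mathbb R$ into intervals of length $1/n$ covering $[-n,n)$ and two half-lines, and call the pieces $I_j$. Draw independent uniform variables $\xi_j$, and put $o\in I_j$ into $A_n$ when $(o,\xi_j)\in A$.

For fixed $x$, the random number $\mathrm{pr}(O\in A_n\mid X=x)$ has mean $\mathrm{pr}(Z\in A\mid X=x)$. Its variance is at most
$$\sum_j\mathrm{pr}(O\in I_j\mid X=x)^2\le\max_j\mathrm{pr}(O\in I_j\mid X=x)\to0.$$
By dominated convergence, the sum of the squared $L^2$ errors in the two designs has expectation tending to zero. For each $n$, choose a realization that does no worse than this expectation. ∎

### A.3 Proof of Lemma 1

For $g\in\mathcal G$, let $\bar g(o)=\int_0^1g(o,s)\,ds$ and $A_g=\{\xi\le\bar g(O)\}$. Then $1_{A_g}\in\mathcal G$, and in both designs
$$\mathrm{pr}(Z\in A_g\mid X)=\mathrm E(g\mid X).\tag{3}$$
Now $\min(p,1-p)=p-(2p-1)_+$, and $\mathrm Ep$ is the same in both designs. Hence $S(D,A_g)-S(D',A_g)$ equals the expression inside the supremum in (2). Every event $A$ in the class has the same SLOPEs as $A_g$ with $g=1_A$. This proves (i). Part (ii) follows from Lemma A.2. ∎

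## B Proof of Theorem 1

Let $U=W-1$. Let $\mathcal C$ be the set of integrable functions $u'$ of $(Z,X')$ such that $\mathrm E(u'\mid X')=0$ and $u'\le_{cx}U$. Steps 1–4 show that, for fixed $g\in\mathcal G$ and $M>0$, some $u'\in\mathcal C$ satisfies
$$\mathrm E(u'g)\ge\mathrm E(Ug)-M\delta-\mathrm E(|U|-M)_+.\tag{4}$$
Step 5 removes the dependence on $g$.

**Step 1: Truncate the violation.** Let $U_M$ be $U$ clipped to $[-M,M]$, and let $V=(U_M)^\flat$. We have $\mathrm E[(U-U_M)g]\le\mathrm E(U-M)_+$. Since $\mathrm E(U\mid X)=0$, Lemma A.1 gives
$$\mathrm E[(U_M-V)g]\le\mathrm E(\mathrm E[U_M-U\mid X])_+\le\mathrm E(-U-M)_+.$$
The variable $V$ lies between $0$ and $U$. Thus $|V|\le M$, $\mathrm E(V\mid X)=0$, $V\le_{cx}U$, and
$$\mathrm E(Vg)\ge\mathrm E(Ug)-\mathrm E(|U|-M)_+.\tag{5}$$

**Step 2: Compare prediction errors.** Let $\ell(y)=\int_0^y\chi(s)\,ds$, where $\chi$ is nondecreasing and $|\chi|\le M$. We claim that some $h(X)\in[0,1]$ satisfies
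$$\mathrm E\,\ell\{g-h(X)\}\le\mathrm E\,\ell\{g-H(X')\}+M\delta\quad\text{for all }H(X')\in[0,1].\tag{6}$$

Using regular conditional distributions, set $z_t=\mathrm E[\chi(g-t)\mid X]$ and $z'_t=\mathrm E[\chi(g-t)\mid X']$. Since $\ell(g-H)=\ell(g)-\int_0^H\chi(g-t)\,dt$,
$$\mathrm E\,\ell\{g-H(X')\}\ge\mathrm E\ell(g)-\int_0^1\mathrm E(z'_t)_+\,dt.$$
The function $t\mapsto z_t$ is nonincreasing. Therefore $h(X)=\int_0^11\{z_t>0\}\,dt$ gives
$$\mathrm E\,\ell\{g-h(X)\}=\mathrm E\ell(g)-\int_0^1\mathrm E(z_t)_+\,dt.$$
The term $\mathrm E\ell(g)$ is common to both designs by Assumption 1. For each $t$, the function $\{1+\chi(g-t)/M\}/2$ is a nondecreasing transformation of $g$ with values in $[0,1]$, so it belongs to $\mathcal G$. By (2), $\mathrm E(z'_t)_+-\mathrm E(z_t)_+\le M\delta$. This proves (6).

**Step 3: Choose the loss to fit the violation.** Fix $H(X')\in[0,1]$, and let $Y=g-H(X')$ in design $D'$. Take a uniform variable $\zeta$ with $Y=F_Y^{-1}(\zeta)$, and set $V'=F_V^{-1}(\zeta)$. Then $V'$ has the law of $V$.

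Apply Step 2 with $\chi=F_V^{-1}\circ F_Y$, where $F_V^{-1}(0)=-M$. We have $\chi(y)\le V'$ for $y<Y$ and $\chi(y)\ge V'$ for $y\ge Y$. Hence $Y$ maximizes $y\mapsto V'y-\ell(y)$, and the convex conjugate of $\ell$ satisfies
$$\ell^*(V')=V'Y-\ell(Y).$$
In particular, $\mathrm E\ell^*(V)=\mathrm E\ell^*(V')$ is finite. Using $\mathrm E(V\mid X)=0$, Fenchel's inequality and (6),
$$\begin{aligned}\mathrm E(Vg)=\mathrm E[V\{g-h(X)\}]&\le\mathrm E\,\ell\{g-h(X)\}+\mathrm E\ell^*(V)\\&\le\mathrm E\ell(Y)+\mathrm E\ell^*(V')+M\delta\\&=\mathrm E[V'\{g-H(X')\}]+M\delta.\end{aligned}\tag{7}$$

**Step 4: Balance within the strata of $D'$.** Let $\mathcal K$ be the set of integrable functions $v'$ of $(Z,X')$ with $v'\le_{cx}V$. It contains $\mathrm E(V'\mid Z,X')$ for each $V'$ from Step 3. By (7),
$$\inf_H\max_{v'\in\mathcal K}\mathrm E[v'\{g-H(X')\}]\ge\mathrm E(Vg)-M\delta.$$
By (F1) and (F2), a single $v'\in\mathcal K$ achieves this bound for all $H$. Taking $H=1\{\mathrm E(v'\mid X')>0\}$ gives
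$$\mathrm E(v'g)-\mathrm E(\mathrm E[v'\mid X'])_+\ge\mathrm E(Vg)-M\delta.$$
Let $u'=(v')^\flat$, rebalanced with respect to $X'$. Lemma A.1 gives $\mathrm E(u'g)\ge\mathrm E(Vg)-M\delta$. Since $\mathrm Ev'=0$, it also gives $u'\le_{cx}v'\le_{cx}V\le_{cx}U$. So $u'\in\mathcal C$, and (4) follows from (5).

**Step 5: Construct $W'$.** Optimizing (4) over $M$ yields
$$\inf_{g\in\mathcal G}\max_{u'\in\mathcal C}\{\mathrm E(u'g)-\mathrm E(Ug)\}\ge-\omega_W(\delta).$$
The set $\mathcal C$ is convex and weakly compact by (F2), and $\mathcal G$ is convex. By (F1), one $u'\in\mathcal C$ achieves the bound for all $g$.

Given $(Z,X')$, draw $U'$ from the kernel $K(u',\cdot)$ of (F3), and set $W'=1+U'$. Then $W'$ has the law of $W$, so it is nonnegative. Also $\mathrm E(W'\mid Z,X')=1+u'$, which gives $\mathrm E(W'\mid X')=1$. Finally, Assumption 1 implies
$$\int g\,dQ^W-\int g\,dQ^{W'}=\mathrm E(Ug)-\mathrm E(u'g)\le\omega_W(\delta)\quad\text{for all }g\in\mathcal G.\qquad∎$$

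## C Proofs for Sections 3–5

### C.1 Proof of Corollary 2

The bound by $\omega_{\mathcal M}(\delta)$ is immediate from Theorem 1. The choices $M=c$ and $M=e^\gamma-1$ give the first two upper bounds in the table. The third follows from $(y-M)_+\le y^2/(4M)$ by optimizing over $M$.

For the fourth, let $f(w)=w\log w-w+1$. For $M\ge1$, the tangent to $f$ at $1+M$ shows that $(|w-1|-M)_+\le f(w)/\log(1+M)$ for all $w\ge0$. Take $M=\delta^{-1/2}$ when $\delta>0$.

For the lower bounds, consider the model in (1) with $b\le a$. Given $v$ as in (2), put $g=b(1+v)/(a+b)\in\mathcal G$. Since $\min\{ap,b(1-p)\}=ap-\{(a+b)p-b\}_+$, equations (1) and (3) show that the worst-case bias for $A_g$ is
$$a\,\mathrm Eg-b\,\mathrm E(\mathrm E[v\mid X])_+.$$
By (2), the regret over events alone is at least $b\delta$. Take $b=c$ or $b=1-e^{-\gamma}$. ∎

### C.2 Proof of Corollary 1

If (a) holds, then $\delta=0$. For each admitted $W$, Theorem 1 gives an admitted $W'$ with $\psi(Q^W)\le\psi(Q^{W'})$. Applied to $-O$, it gives an admitted $W''$ with $\psi(Q^{W''})\le\psi(Q^W)$. This proves (c).

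Taking $\psi(Q)=Q(A)$ shows that (c) implies (b). The lower bound in Section C.1 uses only events, so (b) implies (a). ∎

### C.3 Proof of Proposition 1

Let $O$ be uniform and let $X$ be constant. Let $X'=1_E$, where $E$ is either $\{O>1-\delta\}$ or $\{O\le\delta\}$. For $|v|\le1$, put $\alpha=\mathrm E(v1_E)$ and $\beta=\mathrm E(v1_{E^c})$. The expression in (2) is $\alpha_++\beta_+-(\alpha+\beta)_+\le|\alpha|\le\delta$. Whichever of $E$ and $E^c$ is increasing has SLOPE $\delta$ in $D$ and $0$ in $D'$. Hence both gaps equal $\delta$.

For $U=W-1$, let $T_\pm(s)$ be the largest value of $\mathrm E(\pm U1_J)$ over events $J$ of probability $s$. These functions are concave and vanish at $0$ and $1$. Thus $T_\pm(s)\le2T_\pm(\delta)$ for $s\le\delta\le1/2$. Splitting an event of probability $\delta$ by the sign of $U$ gives
$$\omega_W(\delta)\le2T_+(\delta)+2T_-(\delta).$$

The increasing event has zero bias in $D'$. In $D$, its worst-case bias is $\sup_{\mathcal M}T_+(\delta)$ for the first choice of $E$ and $\sup_{\mathcal M}T_-(\delta)$ for the second. One of these is at least $\omega_{\mathcal M}(\delta)/4$. The claim for $\mathrm{MSM}(\gamma)$ follows from (1) with $p=\delta$. ∎

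### C.4 Proof of Proposition 2

(i) By (3), we may take $v=2\bar g(O)-1$ with $\bar g$ nondecreasing. Then $\mathrm E(v\mid X')$ is nondecreasing in $T'$, so $\mathrm E(\mathrm E[v\mid X'])_+=\mathrm E[v1\{T'>s\}]$ for some $s$. Also $\mathrm E(\mathrm E[v\mid X])_+\ge\mathrm E[v1\{T>s\}]$. The expression in (2) is therefore at most
$$2\,\mathrm E[\bar g(O)1\{T'>s\}]-2\,\mathrm E[\bar g(O)1\{T>s\}].$$
Writing $\bar g=\int_0^11\{\bar g>u\}\,du$ as a mixture of indicators of half-lines proves the bound.

(ii) The derivative of a standard bivariate normal orthant probability with respect to the correlation $r$ is the density at the corner (Plackett, 1954). It lies between $0$ and $1/(2\pi\sqrt{1-r^2})$. Integrating and applying (i) gives the upper bound.

For the lower bound, let $A$ be the event that $O$ exceeds its median. Then $S(D,A)$ is the probability that $O$ and $\mu(X)$ fall on opposite sides of their common mean, which is $\arccos(R)/\pi$. This event attains the bound when $R'>R$. ∎

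### C.5 Proof of Corollary 3

Let $W$ be a violation of $D$. Construct $\tilde W$ with the same conditional law given $X$, but conditionally comonotone with $O$. The comonotone coupling maximizes $\mathrm E[\tilde W1\{O>o\}\mid X]$ for every $o$. So the outcome law under $\tilde W$ stochastically dominates both the law under $W$ and the baseline, which corresponds to the independent coupling.

Apply Theorem 1 to $\tilde W$ on the percentile scale to obtain $W'$. Let $r$ and $r'$ be the quantile functions of the percentile under $W$ and $W'$. Then $r'(p)\ge\max\{r(p),p\}$, and hence
$$F^{-1}(r(p))-F^{-1}(p)\le F^{-1}(r'(p))-F^{-1}(p)\le (F')^{-1}(r'(p))-(F')^{-1}(p).$$
Integrating with respect to $\lambda$ compares the upward biases. The downward biases are handled in the same way, with the countermonotone coupling and the opposite bound from Theorem 1. ∎

### C.6 Proof of Proposition 3

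Let $b=1-e^{-\gamma}$ and $a=e^\gamma b$. The inequality follows from (1) and
$$b\,p(1-p)\le\min\{ap,b(1-p)\}\le(a+b)\,p(1-p).$$

For sharpness, let $O$ be binary with mean $1/2$, let $A=\{O=1\}$, and put $\tau=1/(1+e^\gamma)$. Fix a small $\varepsilon>0$. In $D'$, let the conditional probability of $A$ equal $1-\varepsilon$ with probability $1/4$. In $D$, let it equal $\tau$ with probability $\varepsilon(1-\varepsilon)/\{4\tau(1-\tau)\}$. In both designs, place the remaining mass on $\{0,1\}$ so that the mean is $1/2$.

The conditional probabilities then have equal first and second moments in the two designs. Since $\mathrm E(g\mid X)$ is affine in this probability, $V(D,g)=V(D',g)$ for all bounded $g$. By (1), the worst-case bias is $(a+b)\varepsilon(1-\varepsilon)/4$ in $D$ and at most $b\varepsilon/4$ in $D'$. Let $\varepsilon\to0$. ∎

### C.7 Proof of Proposition 4

We may assume that $O$ is uniform. Write $F(t\mid\cdot)$ for its conditional c.d.f.

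(i) Let $C=(\lfloor nF(i/n\mid X)\rfloor)_{i=1}^{n-1}$. This is a nondecreasing sequence in $\{0,\dots,n\}$, so it has at most $\binom{2n-1}{n-1}\le4^n$ values. At grid points $t=i/n$, we have $|F(t\mid X)-F(t\mid C)|\le1/n$. Moving any $t$ to the nearest grid point changes each conditional c.d.f. by at most $1/(2n)$ in $L^1$. Hence $\mathrm E|F(t\mid X)-F(t\mid C)|\le2/n$ for all $t$.

Mixing over half-lines gives $\mathrm E|\mathrm E(g\mid X)-\mathrm E(g\mid C)|\le2/n$ for $g\in\mathcal G_\uparrow$. The claim follows because $\min(p,1-p)$ is 1-Lipschitz.

(ii) Let $n=\lceil8\log K\rceil$, and let $X_1,\dots,X_n$ be independent fair signs. Choose an index $i$ uniformly at random. Draw $O$ uniformly from the right half of $((i-1)/n,\,i/n)$ if $X_i=1$, and from the left half otherwise.

With $t_i=(i-1/2)/n$, the increasing function $v_i=1\{O>t_i\}-(1-t_i)$ has $\mathrm E(v_i\mid X)=X_i/(2n)$. By (2), for each $i$,
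$$\delta_\uparrow(D_C,D)\ge\{1-\mathrm E|\mathrm E(X_i\mid C)|\}/(4n).$$
Let $\sigma_c$ be the sign vector of $\mathrm E(X\mid C=c)$. The sub-Gaussian maximal inequality gives
$$\sum_i\mathrm E|\mathrm E(X_i\mid C)|=\mathrm E\langle\sigma_C,X\rangle\le\mathrm E\max_c\langle\sigma_c,X\rangle\le\sqrt{2n\log K}\le n/2.$$
So one of the summands is at most $1/2$, and the gap is at least $1/(8n)$.

(iii) Let $T$ be the score. As in Section C.4, $\mathrm E(\mathrm E[v\mid X])_+=\mathrm E[v1\{T>s\}]$ for some $s$. Rounding $s$ to the nearest multiple of $1/K$ changes this by at most $1/(2K)$. The rounded indicator is a function of $C$, so the new value is at most $\mathrm E(\mathrm E[v\mid C])_+$. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 2

The idea is to approximate the worst-case bias in a stratum, within absolute constants, by an integral of quantities that (2) compares.

**Step 1: Reductions.** Since $\mathrm E|W-1|\le2$, uniform approximation lets us assume that $g$ takes finitely many values. Put $\phi(u)=f(1+u)/\rho$, with $\phi=\infty$ below $-1$. For a law $\nu$ on the values of $g$, and $t\sim\nu$, define
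$$\Phi(\nu)=\sup\{\mathrm E(ut):\mathrm Eu=0,\ \mathrm E\phi(u)\le1\}.$$
Here $u$ is any random variable defined jointly with $t$. By Jensen's inequality, functions of $t$ suffice. Let $\nu_X$ be the conditional law of $g$ given $X$. Selecting near-optimizers measurably in this finite-dimensional problem gives $B_{f,\rho}(D,g)=\mathrm E\Phi(\nu_X)$.

Let $c=\sup\{s\ge0:\phi(s)\le1,\ \phi(-s)\le1\}$, so that $c\le1$. For feasible $u$, put $s=\mathrm Eu_+=\mathrm Eu_-$. Jensen's inequality gives $\phi(\pm s)\le\mathrm E\phi(\pm u_\pm)\le1$, so $\mathrm E|u|\le2c$. If $c=0$, there is nothing to prove. Otherwise, replace $\phi(u)$ by $\phi(cu)$, which divides $\Phi$ by $c$. We then have
$$\phi\le1\text{ on }[-1,1],\qquad \mathrm E|u|\le2\text{ for every feasible }u.\tag{8}$$

Finally, we may assume that $\phi=\infty$ outside $[-L,L]$ for some $L\ge1$. This restriction preserves (8). As $L\to\infty$, the restricted value increases to $\Phi(\nu)$, because a function of $t$ is bounded. Monotone convergence then gives the general case.

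**Step 2: Remove the mean constraint.** Fix $\nu$, let $m$ be a median, and put $y=t-m$. Let $k(u)=\phi(u)+|u|$ and
$$N=\sup\{\mathrm E(uy):\mathrm Ek(u)\le1\}.$$
We claim that
$$\mathrm E|y|\le\Phi,\qquad \Phi/3\le N\le3\Phi.\tag{9}$$

Choose $\sigma\in\{-1,1\}$ with $\mathrm E\sigma=0$ and $\sigma y=|y|$, randomizing when $y=0$. By (8), $\sigma$ is feasible for $\Phi$, which gives the first inequality. If $u$ is feasible for $\Phi$, then $\mathrm Ek(u/3)\le(1+2)/3=1$, which gives the second.

For the third, let $u$ be feasible for $N$. Put $e=\mathrm Eu\in[-1,1]$ and $\tilde u=u-e+|e|\sigma$. Then $\mathrm E\tilde u=0$ and $\mathrm E(\tilde uy)\ge\mathrm E(uy)$. Since $|\tilde u-u|\le2$, convexity and (8) give $\phi(\tilde u/3)\le\phi(u)/3+2/3$. So $\tilde u/3$ is feasible for $\Phi$.

**Step 3: Write $N$ as an integral over scales.** The conjugate $k^*$ is finite, Lipschitz and zero on $[-1,1]$. Let $\kappa$ be its right derivative, and set $\Lambda(s)=s\kappa(s)-k^*(s)$. Convexity gives
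$$\Lambda(s')-\Lambda(s)\ge s\{\kappa(s')-\kappa(s)\}.$$
Thus $\Lambda$ vanishes on $(-1,1)$ and is nondecreasing as $s$ moves away from zero in either direction.

The function $r\mapsto rk^*(y/r)$ has derivative $-\Lambda(y/r)$ almost everywhere, and it vanishes for large $r$. Let $G(r)=\mathrm E\Lambda(y/r)$, which is nonincreasing. Lagrange duality applies because $u=0$ is strictly feasible, and it gives
$$N=\inf_{\lambda>0}\{\lambda+\lambda\mathrm Ek^*(y/\lambda)\}=\inf_{\lambda>0}\Big\{\lambda+\int_\lambda^\infty G(r)\,dr\Big\}=\int_0^\infty\min\{1,G(r)\}\,dr.\tag{10}$$

**Step 4: Approximate each scale by two-action problems.** For $r>0$ and $j\in\mathbb Z$, let $I_j=[jr,(j+1)r)$ and $J_j=[(j-1)r,(j+2)r]$. Let $d_j(t)$ be $t$ minus its nearest point in $J_j$. Define
$$a_j(t)=1\{t\notin J_j\}+\Lambda\{d_j(t)/r\},\qquad T_r(\nu)=\sum_j\min\{\nu(I_j),\,\nu(a_j)\},$$
where $\nu(a_j)=\int a_j\,d\nu$. We claim that
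$$\min\{1,G(4r)\}\le T_r(\nu)\le3\,\nu(|y|>r/2)+2\min\{1,G(r)\}.\tag{11}$$

For the lower bound, $T_r(\nu)=1$ unless $\nu(a_j)<\nu(I_j)$ for some $j$. For such a $j$, we have $\nu(J_j^c)<\nu(J_j)$, so $m\in J_j$. If $|y|<4r$, then $\Lambda\{y/(4r)\}=0$. If $|y|\ge4r$, then $d_j(t)$ has the sign of $y$ and $|d_j(t)|\ge|y|-3r\ge|y|/4$. Hence $T_r(\nu)\ge\nu(a_j)\ge G(4r)$.

For the upper bound, the interval $[m-r/2,\,m+r/2]$ meets exactly two cells $I_j$, and it is contained in $J_j$ for both. For these two cells, $d_j(t)$ lies between $0$ and $y$, so $\nu(a_j)\le\nu(|y|>r/2)+G(r)$. The other cells have total mass at most $\nu(|y|>r/2)$. Together with $T_r\le1$, this proves (11).

Let $\Psi(\nu)=\int_0^\infty T_r(\nu)\,dr$. By (9)–(11),
$$\Phi/12\le N/4\le\Psi\le6\,\mathrm E|y|+2N\le12\,\Phi.$$

**Step 5: Compare the designs.** The function $v=(1_{I_j}-a_j)\circ g$ is bounded, and
$$\mathrm E\min\{\nu_X(I_j),\nu_X(a_j)\}=\mathrm{pr}(g\in I_j)-\mathrm E(\mathrm E[v\mid X])_+.$$
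Since $\delta_{\rm all}=0$, equation (2), applied to a positive multiple of $v$, shows that this is no larger than the same expression for $X'$. Summing over $j$ and integrating over $r$ gives $\mathrm E\Psi(\nu_X)\le\mathrm E\Psi(\nu_{X'})$. Therefore
$$\mathrm E\Phi(\nu_X)\le12\,\mathrm E\Psi(\nu_X)\le12\,\mathrm E\Psi(\nu_{X'})\le144\,\mathrm E\Phi(\nu_{X'}).\qquad∎$$

### D.2 Proof of Theorem 3

**Sufficiency.** Given an admitted $W$, draw $X'$ from the garbling kernel, independently of $(Z,W)$ given $X$. Then $(Z,X')$ follows $D'$, and the law of $W$ given $X'$ is a mixture of its laws given $X$. So $W$ is an admitted violation of $D'$ with the same target law.

**Necessity.** Fix functions $v_1,\dots,v_k:\mathbb R\to[0,1]$, and put $z_l=\mathrm E[v_l(O)\mid X]$. We build a stratified model and a mean whose sharp upper bound encodes $\mathrm E\min_lz_l$.

For $i=0,\dots,k+1$, let $q_i=1-(i+1)/(k+3)$. Set $s_1=\dots=s_k=1$, and choose $s_{k+1}$ and then $s_0$ so that
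$$\frac{k(k-1)}2+ks_{k+1}=-(k-1),\qquad\sum_{i=0}^{k+1}s_i=0.$$
Take $\varepsilon>0$ with $\varepsilon\max_i|s_i|<1/\{2(k+3)\}$. For $t\in[0,1]$, define a variable $N_t$ on $\{0,\dots,k+2\}$ by
$$\mathrm{pr}(N_t>i)=q_i+\varepsilon ts_i.$$
Its mean $\bar q=\sum_iq_i$ does not depend on $t$, and its law is affine in $t$. Hence the laws of $N_t/\bar q$ for $t\in[0,1]$ form a stratified model.

Let $g=\sum_{l=1}^k1\{\xi\le q_l+\varepsilon v_l(O)\}$. The events in this sum are nested, with conditional probabilities $q_l+\varepsilon z_l$. Within a stratum, the largest value of $\mathrm E(N_tg\mid X)$ over couplings is attained by the comonotone coupling, and it equals
$$\sum_{i=0}^{k+1}\sum_{l=1}^k\min\{q_i+\varepsilon ts_i,\ q_l+\varepsilon z_l\}.$$
The minimum is the second argument when $i<l$ and the first when $i>l$. By the choice of $s_{k+1}$, the sum equals an affine function of $z$, free of $t$, plus
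$$\varepsilon\Big\{\sum_l\min(t,z_l)-(k-1)t\Big\}=\varepsilon\Big\{t-\sum_l(t-z_l)_+\Big\}.$$
This last term is at most $\varepsilon\min_lz_l$, with equality at $t=\min_lz_l$.

The sharp upper bound on the mean of $g$ is therefore a constant plus $(\varepsilon/\bar q)\,\mathrm E\min_lz_l$. By Assumption 1, the constant is the same in both designs. Inclusion of the admitted target laws thus gives the inequality in (F4), and $D'$ is a garbling of $D$.

**Strictness.** A garbling has $\delta_{\rm all}=0$, by (2) and Jensen's inequality. For an example in which the converse fails, let $O$ be uniform on $\{1,2,3\}$. Let $X$ equal $O$ or a blank, each with probability $1/2$ independently of $O$. Let $X'$ be uniform on the two values different from $O$.

With $m_i=\mathrm E(v\mid O=i)$, Hlawka's inequality gives
$$6\,\mathrm E|\mathrm E(v\mid X')|=\sum_{i<j}|m_i+m_j|\le\sum_i|m_i|+\Big|\sum_im_i\Big|=6\,\mathrm E|\mathrm E(v\mid X)|.$$
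So $\delta_{\rm all}=0$ by (2). However, the blank occurs under every value of $O$, while each value of $X'$ is impossible under one value of $O$. No kernel can therefore produce $X'$ from $X$. ∎

### D.3 Proof of Theorem 4

(i) Since $\mathrm E(W\mid X)=1$, we have $e^{-\gamma}\le c(X)\le1$. So Rosenbaum's model at $\gamma$ is contained in $\mathrm{MSM}(\gamma)$, which is contained in Rosenbaum's model at $2\gamma$. Apply Corollary 1.

(ii) Let $\mu=\mathrm E(g\mid X)$, and write $W=c(X)\{1+(e^\gamma-1)\theta\}$ with $0\le\theta\le1$. The conditional bias is $c(X)(e^\gamma-1)\,\mathrm E[\theta(g-\mu)\mid X]$. Its average is at most $(e^\gamma-1)\mathrm E(g-\mu)_+$, and the choice $\theta=1\{g>\mu\}$ gives at least $(1-e^{-\gamma})\mathrm E(g-\mu)_+$. Hence the upper SLOPE is $\mathrm E|g-\mu|/2$.

Fix a bounded function $v(O)$, and put $z=\mathrm E(v\mid X)$ and $z'=\mathrm E(v\mid X')$. For small $\varepsilon>0$, we use $\xi$ to construct two functions $g$.

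First, let $g$ be binary with $\mathrm{pr}(g=1\mid O)=1/2+\varepsilon v$. Then $\mathrm E|g-\mu|=1/2-2\varepsilon^2\mathrm Ez^2$, so the hypothesis gives $\mathrm Ez^2\ge\mathrm Ez'^2$.

Second, let $g\in\{-1,0,1\}$ have $\mathrm{pr}(g=\pm1\mid O)=1/3\pm\varepsilon v$. Then $\mu=2\varepsilon z$ and
$$\mathrm E|g-\mu|=\tfrac23+\tfrac23\varepsilon\,\mathrm E|z|-4\varepsilon^2\mathrm Ez^2.$$
Letting $\varepsilon\to0$ gives $\mathrm E|z|\le\mathrm E|z'|$. Replacing $v$ by $v-t$ gives $\mathrm E|z-t|\le\mathrm E|z'-t|$ for every $t$.

Since $\mathrm Ez=\mathrm Ez'$,
$$\int_{\mathbb R}\big(\mathrm E|z'-t|-\mathrm E|z-t|\big)\,dt=\mathrm Ez'^2-\mathrm Ez^2\le0.$$
The integrand is continuous and nonnegative, so it vanishes. Thus $z$ and $z'$ have the same law for every bounded $v$. By the Cramér–Wold theorem, $P_{O\mid X}$ and $P_{O\mid X'}$ have the same finite-dimensional distributions, and hence the same law. ∎
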